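# A Stochastic Quasi-Newton Method That Competes with the Best Preconditioner on Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic limited-memory quasi-Newton methods for the average of $N$ smooth nonconvex functions. The complexity bound of Lotfi, Bonniot de Ruisselet, Orban and Lodi deteriorates with the condition number of the Hessian approximations, and later improvements at best match first-order methods. We give a method whose bound benefits from the curvature it collects. Given a bound on the negative curvature, it reaches $\|\nabla f\|_{A^{-1}}\le\epsilon$ in $O(N(1+d)+\sqrt N\Delta\epsilon^{-2})$ expected oracle calls, simultaneously for every admissible preconditioner $A$ that fits in its memory. Here $\Delta$ is the initial gap and $d$ is a log-determinant measure of $A$. The last term is the optimal complexity for a method that is given $A$ in advance. We also prove that the term $Nd$ is necessary up to a logarithmic factor.

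## 1 Introduction and related work

This paper asks whether curvature information can provably accelerate stochastic nonconvex optimization when only the gradients are Lipschitz continuous. The setting is the finite-sum problem
$$
\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}
$$
where each $\nabla f_i$ is $L$-Lipschitz.

Building on Wang et al. [22], Lotfi et al. [16] proposed VARCHEN, a variance-reduced damped L-BFGS method for (1). They bound the eigenvalues of its inverse Hessian approximations and establish almost sure convergence. Their complexity result [16, Theorem 3.3] has the form
$$
\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x_k)\|^2=O\big(L\kappa^2T^{\beta-1}+\sigma^2T^{-\beta}\big),\qquad \beta\in(\tfrac12,1),\tag{2}
$$
where $\sigma^2$ bounds the gradient variance and $\kappa$ is the ratio of the eigenvalue bounds. Their a priori bound on $\kappa$ is exponential in the memory. Bounds of this kind remain under study [13].

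The rate in (2) has been surpassed. The recursive gradient estimator of [19] leads to $\|\nabla f\|\le\epsilon$ in $O(N+\sqrt NL\Delta\epsilon^{-2})$ oracle calls [6], which is optimal for $L$-smooth components [20]. Zhang et al. [24] obtain the same order in $N$ and $\epsilon$ with damped L-BFGS directions, but their step size is again restricted by the eigenvalue bounds. If the curvature of the components is at least $-\rho$, Lan and Yang [12] obtain $(N\rho+\sqrt{NL\rho})\Delta\epsilon^{-2}$ up to logarithms. None of these bounds improves when the problem has a good preconditioner, and the quasi-Newton bounds are best when $\kappa=1$.

Gains from curvature are known in other settings. For deterministic convex problems, see the analyses of BFGS in [1, 21] and the methods that search for a preconditioner by cutting planes or online learning [8, 10, 11]. Frangella et al. [7] precondition convex finite sums with sampled Hessians. Doikov et al. [5] treat deterministic nonconvex problems using leading eigenvectors of a Lipschitz continuous Hessian. We use neither convexity nor second derivatives.

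#### Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|v\|_M:=(v^\top Mv)^{1/2}$ for $M\succ0$. Logarithms are natural unless a base is shown. From here on, constants hidden in $O(\cdot)$ are absolute.

### 1.1 Framework and definitions

An *oracle call* takes $(i,x)$ and returns $f_i(x)$ and $\nabla f_i(x)$.

**Assumption 1.** Each $f_i$ is differentiable, and there are $\rho>0$ and $U\succeq0$ such that
$$
f_i(x)+\tfrac\rho2\|x\|^2\qquad\text{and}\qquad \tfrac12x^\top(\rho I+U)x-f_i(x)
$$
are convex for all $i$.

**Assumption 2.** The value $f_{\rm low}:=\inf f$ is finite. We write $\Delta:=f(x_0)-f_{\rm low}$.

For twice differentiable components, Assumption 1 reads $-\rho I\preceq\nabla^2f_i\preceq\rho I+U$. With $\rho=L$ and $U=0$, it is the Lipschitz assumption of [16]. It therefore describes the same problems, with finer parameters. Define
$$
A:=2\rho I+U,\qquad d:=\log\det\Big(I+\frac U{2\rho}\Big)\le\operatorname{rank}(U)\log\Big(1+\frac{\|U\|}{2\rho}\Big).\tag{3}
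$$
Our method is given $\rho$, but it is not given $U$.

As an example, let $f_i(x)=\ell_i(Cx)+h_i(x)$. If $\ell_i$ is convex with a 1-Lipschitz gradient and $h_i$ has a $\rho$-Lipschitz gradient, then $U=C^\top C$ is admissible. The constant $L$ can be of order $\|C\|^2$, whereas $d$ is logarithmic in $\|C\|$.

A method that knew $A$ could change variables and apply [6]. It would reach
$$
\|\nabla f(x)\|_{A^{-1}}\le\epsilon\tag{4}
$$
in $O(N+\sqrt N\Delta\epsilon^{-2})$ calls. This is our benchmark. Without $A$, one can ensure (4) by requiring Euclidean accuracy $\sqrt{2\rho}\,\epsilon$. That multiplies the leading term by $L/\rho$ for [6, 24], and by at least $\sqrt{L/\rho}$ for [12].

### 1.2 Contributions and organization

Section 2 presents a limited-memory method that attains the benchmark up to an additive $O(Nd)$. Compared with (2), its bound has the optimal order in $\epsilon$, requires no variance assumption, and contains no ratio of eigenvalue limits. More memory only enlarges the set of preconditioners with which it competes. The gradients at its output points converge to zero almost surely. We also derive a linear rate under a Polyak–Łojasiewicz inequality, and a Euclidean bound in which $L$ is replaced by a preconditioned constant.

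Section 3 shows that the additive term is unavoidable, up to a logarithm, for every randomized algorithm. Section 4 discusses limitations. Appendix A contains the proofs.

## 2 A stochastic quasi-Newton method with a learned metric

Like VARCHEN, the method proceeds in epochs that start with a full gradient. It differs in its gradient estimator, in its matrix update, and in testing each epoch for sufficient decrease.

### 2.1 Formulation

We maintain a matrix $B$ with
$$
2\rho I\preceq B\preceq b_{\max}I,\qquad\operatorname{rank}(B-2\rho I)\le p,\tag{5}
$$
where $p$ is the memory and $b_{\max}=\infty$ is allowed. We write $H:=B^{-1}$.

The *pair* of component $i$ between two points $x$ and $x'$ is $(s,\hat y)$, where
$$
s:=x'-x,\qquad y:=\nabla f_i(x')-\nabla f_i(x),\qquad \hat y:=y+\rho s.
$$
The shift plays the role of damping, as in [14]. We call the pair *stiff* if
$$
\hat y^\top H\hat y>4\,s^\top\hat y .
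$$

**Lemma 2.1.** *Let Assumption 1 hold and $B\succeq2\rho I$. Every pair satisfies*
$$
\|\hat y\|_{A^{-1}}^2\le s^\top\hat y.\tag{6}
$$
*If the pair is not stiff, then*
$$
\|y\|_H\le5\|s\|_B,\qquad f_i(x')-f_i(x)-\nabla f_i(x)^\top s\le4\|s\|_B^2.\tag{7}
$$

By (6), a stiff pair has $s^\top\hat y>0$ and shows that $H$ is too large along $\hat y$. We then use
$$
B'=B+\Big(\frac1{s^\top\hat y}-\frac1{\hat y^\top H\hat y}\Big)\hat y\hat y^\top.\tag{8}
$$
This is a weak secant update in the sense of Dennis and Wolkowicz [4]. It also appears as a log-determinant projection in metric learning [3].

Conversely, a gradient $g$ may look small only because $H$ is too small along it. Whenever we accept a point with a small gradient $g\ne0$, we therefore use
$$
B'=B-\frac{gg^\top}{2\,g^\top Hg}.\tag{9}
$$

After either update, we restore (5) by replacing $B'$ with $\mathcal C(B')$, defined in two steps.

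1. Clip the eigenvalues of $B'$ to $[2\rho,b_{\max}]$.
2. If $p+1$ eigenvalues exceed $2\rho$, lower them by a common amount until the smallest of them equals $2\rho$.

The second step is the shrinkage used in Frequent Directions [15].

We call the method VARLEM, for VAriance Reduction with a LEarned Metric. Its inner loop uses the normalized steps of [6].

> **Algorithm 1 (VARLEM).** Choose $x_0$, a radius $r_0>0$, the memory $p$ and the limit $b_{\max}$. Set $x=x_0$, $r=r_0$, $B=2\rho I$ and $q=\lceil\sqrt N\rceil$. Repeat the following epoch.
>
> 1. Compute $f(x)$ and $v_0=\nabla f(x)$. Set $u_0=x$ and $j=0$.
> 2. While $j<q$ and $\|v_j\|_H>40r$:
>    - Set $u_{j+1}=u_j-rHv_j/\|v_j\|_H$.
>    - Draw a batch $\xi_j$ of $q$ independent uniform indices. If one of them has a stiff pair between $u_j$ and $u_{j+1}$, go to step 4.
>    - Set $v_{j+1}=v_j+\frac1q\sum_{i\in\xi_j}\big(\nabla f_i(u_{j+1})-\nabla f_i(u_j)\big)$ and increase $j$ by one.
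> 3. Set $z=u_j$. If any of the $N$ components has a stiff pair between $x$ and $z$, go to step 4. Otherwise form $f(z)$ and $g=\nabla f(z)$, and go to step 5.
> 4. *Stiff epoch.* Apply (8) with one stiff pair, set $B=\mathcal C(B')$, and end the epoch.
> 5. Execute the first case that applies.
>    - *Descent epoch.* If $f(z)\le f(x)-8qr^2$, set $x=z$ and double $r$.
>    - *Output epoch.* If $\|g\|_H\le70r$, output $z$ and halve $r$. If $f(z)\le f(x)$, set $x=z$. If $g\ne0$, apply (9) and set $B=\mathcal C(B')$.
>    - *Null epoch.* Change nothing.

Since $q^2\le2N$, an epoch uses at most $N+2q^2+2N\le7N$ oracle calls. Storing the eigenvectors of $B-2\rho I$ takes $O(np)$ numbers. A product with $H$ costs $O(np)$ operations, and an update costs $O(np^2)$ for $p\le n$.

### 2.2 Convergence and complexity analysis

The method competes with the matrices $A$ that are compatible with its two limits.

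**Assumption 3.** We have $b_{\max}\ge\|A\|$ and $p\ge\min\{n,\,2\operatorname{tr}(UA^{-1})\}$.

Either $p\ge2\operatorname{rank}(U)$ or $p\ge2d$ is enough for the second condition. With $p=n$ and $b_{\max}=\infty$, the assumption holds for every $U$.

The main difficulty is that the components need not be well conditioned in the metric $B$. A few of them may have very large curvature and never be sampled, so the usual variance bounds do not apply. The next lemma holds however poor $B$ is.

**Lemma 2.2.** *Under Assumption 1, and conditionally on the past, each epoch is null with probability at most $1/2$.*

To measure the quality of $B$, we add a term to the potential of Byrd and Nocedal [1]. The added term pays for the limited memory:
$$
\Psi(B):=\underbrace{\operatorname{tr}(A^{-1}B)-\log\det(A^{-1}B)-n}_{=:\,D(B)}+\tfrac12\operatorname{tr}\big(I-2\rho B^{-1}\big).
$$

**Lemma 2.3.** *Let Assumptions 1 and 3 hold. Then $\Psi\ge0$ along the run and $\Psi(2\rho I)\le d$. A stiff epoch decreases $\Psi$ by at least $1/8$. An output epoch changes $\Psi$ by at most $\log2-\theta/2$, where*
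$$
\theta:=\|g\|_{A^{-1}}^2/\|g\|_H^2\qquad(\theta:=0\text{ if }g=0).
$$

Let $z_1,z_2,\dots$ be the outputs, and put $\delta:=2qr_0^2$. The following is our main result.

**Theorem 2.1.** *Let Assumptions 1–3 hold. With probability one, Algorithm 1 produces infinitely many outputs, and the following statements hold.*

*(i) For every $k\ge1$,*
$$
\frac1k\sum_{j=1}^k\|\nabla f(z_j)\|_{A^{-1}}\le81\sqrt{\Big(1+\frac dk\Big)\frac{\Delta+\delta}{\sqrt N\,k}}.\tag{10}
$$

*(ii) Let $T_k$ be the number of epochs up to the $k$-th output, and let*
$$
M_k:=10k+8d+\tfrac12\log_2(1+\Delta/\delta).
$$
*Then $\mathbb E\,T_k\le2M_k$, and $\mathbb P(T_k>T)\le e^{-T/8}$ for every integer $T\ge4M_k$.*

*(iii) If $b_{\max}<\infty$, then*
$$
\sum_{j\ge1}\|\nabla f(z_j)\|^2\le3267\,b_{\max}\frac{\Delta+\delta}{\sqrt N}.
$$
*In particular, $\nabla f(z_j)\to0$.*

The algorithm does not depend on $U$, so one run satisfies these bounds for all admissible $U$ at once. Inequality (10) holds along every sample path, and sampling affects only the running time.

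**Corollary 2.1.** *Let Assumptions 1–3 hold, and take $r_0=\epsilon$. The average in (10) is at most $\epsilon$ for all $k\ge k_\epsilon:=\lceil d+2\cdot81^2(\Delta+\delta)/(\sqrt N\epsilon^2)\rceil$. The expected number of oracle calls needed to produce $k_\epsilon$ outputs is*
$$
O\Big(N(1+d)+\frac{\sqrt N\,\Delta}{\epsilon^2}\Big).\tag{11}
$$

With $\rho=L$ and $U=0$, we have $d=0$ and $\|\cdot\|_{A^{-1}}=\|\cdot\|/\sqrt{2L}$. Then (11) is the optimal Euclidean bound of [6, 20]. For any other admissible choice, curvature above the level $\rho$ enters (11) only through $d$.

### 2.3 Linear convergence and Euclidean stationarity

The same algorithm converges linearly, at a rate governed by the preconditioned condition number, under a Polyak–Łojasiewicz inequality.

**Theorem 2.2.** *Let Assumptions 1–3 hold, and suppose that $f(x)-f_{\rm low}\le\frac\chi2\|\nabla f(x)\|_{A^{-1}}^2$ for all $x$. After $k\ge d$ outputs, the current iterate satisfies*
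$$
f(x)-f_{\rm low}\le(\Delta+\delta)\exp\Big(-\frac{k}{2+8\cdot10^4\,\chi/\sqrt N}\Big).
$$

Combining the two theorems gives a bound for the Euclidean criterion used in (2).

**Corollary 2.2.** *Let Assumptions 1–3 hold, and let $\chi\ge1$ be such that*
$$
f(x)+\rho\|x\|^2-\tfrac1{2\chi}\|x\|_A^2\quad\text{is convex}.\tag{12}
$$
*Given $\chi$, $d$ and $\Delta$, two runs of Algorithm 1 find, with probability at least $1/2$, a point with $\|\nabla f\|\le\epsilon$ within*
$$
O\Big(\frac{\sqrt N\,\chi\rho\,\Delta}{\epsilon^2}+Nd+(N+\sqrt N\chi)\log\frac{\|A\|}{\rho}\Big)
$$
*oracle calls.*

Condition (12) always holds with $\chi=\|A\|/\rho$, but $\chi$ can be much smaller. In the example of Section 1.1, suppose that the average of the $\ell_i$ is $1/\chi$-strongly convex with $\chi\ge2$. Then (12) holds whatever the size and conditioning of $C$. The coefficient of $\epsilon^{-2}$ is then independent of $L$, although $f$ may be nonconvex.

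## 3 A lower bound on the cost of learning the metric

The last term of (11) cannot be improved even when $A$ is known, by the case $U=0$ and [20]. We now consider the term $Nd$. An algorithm may choose each call, and its output, as any measurable function of the previous answers and a random seed. Its memory is unrestricted.

**Theorem 3.1.** *Let $N\ge2$ and $\ell\ge1$ be integers, and let $\rho,\epsilon>0$. There is a dimension $n$ with the following property. For every randomized algorithm that makes at most $N\ell/16$ oracle calls, there is a problem satisfying Assumptions 1 and 2, with $x_0=0$ and*
$$
\operatorname{rank}(U)=\ell,\qquad d=O(\ell\log(N\ell)),\qquad\Delta\le12\epsilon^2,
$$
*on which the output $\hat x$ satisfies $\|\nabla f(\hat x)\|_{A^{-1}}>\epsilon$ with probability at least $1/2$.*

On these problems, $O(N)$ calls suffice if $A$ is known. The lower bound therefore isolates the cost of not knowing the metric. Algorithm 1 with memory $2\ell$ matches it up to a factor $\log(N\ell)$. The construction adapts Nesterov's chain [18], with the flat zones and random rotations of [2, 23].

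## 4 Conclusions and future work

We have shown that a stochastic limited-memory quasi-Newton method can match the complexity of an optimally preconditioned variance-reduced method on nonconvex finite sums. The price is additive and nearly minimal. Eigenvalue limits are enforced exactly, and their ratio does not enter the complexity.

The result has limits. It concerns a new update, and does not improve the analysis of the damped BFGS formula itself. The method uses function values and needs a valid $\rho$. When the negative curvature is as large as $L$, it recovers the optimal first-order bound and gains nothing further. The constants have not been optimized, and we report no experiments.

Two questions remain open. The first is whether an additive price is possible under the weaker condition $-A\preceq\nabla^2f_i\preceq A$. The second is whether the result extends to online problems, where no full pass is available, or to the inexact evaluations considered in [9, 17].

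## Appendix A. Proofs

**Proof of Lemma 2.1.** Let $\hat f_i:=f_i+\frac\rho2\|\cdot\|^2$. Both $\hat f_i$ and $\frac12\|\cdot\|_A^2-\hat f_i$ are convex. Hence $w\mapsto\hat f_i(A^{-1/2}w)$ is convex with a 1-Lipschitz gradient. Any such function $\psi$ satisfies
$$
\|\nabla\psi(w')-\nabla\psi(w)\|^2\le(\nabla\psi(w')-\nabla\psi(w))^\top(w'-w)
$$
by [18, Theorem 2.1.5]. This is (6).

If the pair is not stiff, then $\|\hat y\|_H^2\le4s^\top\hat y\le4\|s\|_B\|\hat y\|_H$. Thus $\|\hat y\|_H\le4\|s\|_B$ and $s^\top\hat y\le4\|s\|_B^2$. Since $B\succeq2\rho I$, we also have $\|\rho s\|_H\le\frac12\|s\|_B$. This gives the first inequality in (7). By convexity of $\hat f_i$,
$$
f_i(x')-f_i(x)-\nabla f_i(x)^\top s\le\hat f_i(x')-\hat f_i(x)-\nabla\hat f_i(x)^\top s\le s^\top\hat y,
$$
which gives the second. ∎

**Proof of Lemma 2.2.** Condition on $x$, $r$ and $B$. For $0\le j<q$, let $\mathcal F_j$ be the history before $\xi_j$ would be drawn. It determines whether inner step $j$ is taken and, if so, the point $u_{j+1}$. Every step has $B$-norm $r$.

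If step $j$ is taken, let $I_j$ be the set of all components with a stiff pair between $u_j$ and $u_{j+1}$, and set
$$
\bar y_{ij}:=\begin{cases}\nabla f_i(u_{j+1})-\nabla f_i(u_j),& i\notin I_j,\\0,&i\in I_j,\end{cases}
\qquad
\zeta_j:=\frac1q\sum_{i\in\xi_j}\bar y_{ij}-\frac1N\sum_{i=1}^N\bar y_{ij}.
$$
Otherwise set $I_j=\emptyset$ and $\zeta_j=0$. Let $\mathcal I:=\bigcup_jI_j$.

*Sampling error.* The $\zeta_j$ are martingale differences, and (7) gives $\mathbb E\|\zeta_j\|_H^2\le25r^2/q$. By Doob's maximal inequality,
$$
\max_{j\le q}\Big\|\sum_{l<j}\zeta_l\Big\|_H\le10r\tag{13}
$$
except with probability at most $1/4$.

*Undetected stiff pairs.* Let $E_j$ be the event that no stiff pair is sampled in steps $0,\dots,j-1$. Put $\pi_l:=|I_l|/N$ and
$$
W_j:=\mathbf 1_{E_j}\exp\Big(q\sum_{l<j}\pi_l\Big).
$$
Then $W_0=1$ and $\mathbb E[W_{j+1}\mid\mathcal F_j]=W_je^{q\pi_j}(1-\pi_j)^q\le W_j$. Hence $W_q\le e^2$ except with probability at most $e^{-2}<1/4$.

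It remains to show that the epoch is not null when (13) holds and $W_q\le e^2$. We may assume that the epoch is not stiff. Then $E_q$ occurs, and so
$$
|\mathcal I|/N\le\sum_l\pi_l\le2/q.
$$

*A surrogate objective.* Linearize the components in $\mathcal I$ at $x$:
$$
\varphi(u):=\frac1N\sum_{i\notin\mathcal I}f_i(u)+\frac1N\sum_{i\in\mathcal I}\big(f_i(x)+\nabla f_i(x)^\top(u-x)\big).
$$
The remaining argument is pathwise, so it does not matter that $\mathcal I$ depends on all the batches. Let $z=u_J$. No sampled pair was stiff, so for $j\le J$,
$$
v_j-\nabla\varphi(u_j)=\sum_{l<j}\zeta_l+\frac1N\sum_{i\in\mathcal I}\sum_{l<j}\bar y_{il}.
$$
Consequently,
$$
\|v_j-\nabla\varphi(u_j)\|_H\le10r+\tfrac2q\cdot5qr=20r.\tag{14}
$$
No pair between $x$ and $z$ is stiff, and $\|z-x\|_B\le qr$. Applying (7) to the components in $\mathcal I$ gives
$$
\|\nabla f(z)-\nabla\varphi(z)\|_H\le10r,\qquad f(z)-\varphi(z)\le8qr^2.\tag{15}
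$$

If $J<q$, then $\|v_J\|_H\le40r$. By (14) and (15), $\|\nabla f(z)\|_H\le70r$, so the epoch is not null.

If $J=q$, apply (7) at each step to the components outside $\mathcal I$. Together with (14), this yields
$$
\varphi(u_{j+1})-\varphi(u_j)\le-r\|v_j\|_H+20r^2+4r^2\le-16r^2.
$$
Sum over $j$ and use $\varphi(x)=f(x)$ and (15). We obtain $f(z)\le f(x)-8qr^2$, so this is a descent epoch. ∎

**Proof of Lemma 2.3.** We have $D\ge0$ because $t-\log t-1\ge0$ for $t>0$. The second term of $\Psi$ is nonnegative when $B\succeq2\rho I$. Moreover, $\Psi(2\rho I)=\operatorname{tr}(2\rho A^{-1})-n+d\le d$.

*Clipping.* Vary one eigenvalue $\beta$ of $B$, keeping its unit eigenvector $w$ fixed. Then
$$
\partial D/\partial\beta=w^\top A^{-1}w-1/\beta.
$$
Since $2\rho I\preceq A\preceq b_{\max}I$, this derivative is nonpositive for $\beta\le2\rho$ and nonnegative for $\beta\ge b_{\max}$. Clipping therefore does not increase $D$.

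*Shrinkage.* This step occurs only if $p<n$. Lower the eigenvalues $\beta_1,\dots,\beta_{p+1}$ at unit speed. Let $w_j$ be orthonormal eigenvectors for them, and put $t_j:=2\rho/\beta_j$. Using $2\rho A^{-1}=I-UA^{-1}$, the rate of change of $\Psi$ satisfies
$$
2\rho\,\dot\Psi=\sum_{j=1}^{p+1}\Big(w_j^\top UA^{-1}w_j-1+t_j-\tfrac12t_j^2\Big)\le\operatorname{tr}(UA^{-1})-\frac{p+1}2\le0.
$$
Here we used $UA^{-1}\succeq0$, the bound $t-t^2/2\le1/2$, and Assumption 3.

*Update (8).* Let $a:=\hat y^\top H\hat y/s^\top\hat y>4$. Then $\det B'=a\det B$. By (6),
$$
\operatorname{tr}\big(A^{-1}(B'-B)\big)=\Big(1-\frac1a\Big)\frac{\|\hat y\|_{A^{-1}}^2}{s^\top\hat y}\le1-\frac1a.
$$
The matrix $2\rho(B^{-1}-B'^{-1})$ has rank one and lies between $0$ and $I$. So the second term of $\Psi$ grows by at most $1/2$. The function $1-1/a-\log a$ decreases on $[1,\infty)$, and hence
$$
\Psi(B')-\Psi(B)\le\tfrac54-\log4<-\tfrac18.
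$$
Since $B'\succeq2\rho I$, clipping only lowers eigenvalues, and it increases neither term of $\Psi$. At most $p+1$ eigenvalues exceed $2\rho$. Shrinkage therefore restores (5), and it does not increase $\Psi$.

*Update (9).* Here $B/2\preceq B'\preceq B$ and $\det B'=\frac12\det B$. Thus $D(B')-D(B)=\log2-\theta/2$, and clipping does not increase $D$. After clipping, the ordered eigenvalues are still at most those of $B$, because $B\succeq2\rho I$. The second term of $\Psi$ has therefore not increased, and no shrinkage is needed. ∎

**Proof of Theorem 2.1.** Define
$$
\Gamma:=f(x)-f_{\rm low}+2qr^2,
$$
whose initial value is $\Delta+\delta$. Stiff and null epochs leave $\Gamma$ unchanged. A descent epoch changes it by at most $-8qr^2+6qr^2<0$. An output epoch decreases it by at least $\frac32qr^2$.

Let $r_j$, $H_j$ and $\theta_j$ be the values in the $j$-th output epoch, before its updates. Then
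$$
\sum_j\|\nabla f(z_j)\|_{H_j}^2\le4900\sum_{j\ge1}r_j^2\le3267\,\frac{\Delta+\delta}{q}.\tag{16}
$$

Consider a time at which there have been $k'\le k$ output epochs, $K_s$ stiff epochs and $K_d$ descent epochs. Lemma 2.3 gives
$$
\frac{K_s}8+\frac12\sum_{j=1}^{k'}\theta_j\le d+k.\tag{17}
$$
At that time $r=2^{K_d-k'}r_0$ and $2qr^2\le\Gamma\le\Delta+\delta$. Hence $K_d\le k+\frac12\log_2(1+\Delta/\delta)$. It follows that at most $M_k$ epochs up to the $k$-th output are not null.

By Lemma 2.2, each epoch is non-null with conditional probability at least $1/2$. Therefore
$$
M_k\ge\tfrac12\sum_{t\ge1}\mathbb P(T_k\ge t)=\tfrac12\mathbb E\,T_k.
$$
In particular, every $T_k$ is almost surely finite. If $T_k>T\ge4M_k$, then at most $T/4$ of the first $T$ epochs are non-null. By the Azuma–Hoeffding inequality, this has probability at most $e^{-T/8}$. This proves (ii).

By the Cauchy–Schwarz inequality, (16) and (17),
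$$
\sum_{j=1}^k\|\nabla f(z_j)\|_{A^{-1}}=\sum_{j=1}^k\sqrt{\theta_j}\,\|\nabla f(z_j)\|_{H_j}\le\sqrt{2(d+k)\cdot3267\,\frac{\Delta+\delta}q}.
$$
Since $6534<81^2$ and $q\ge\sqrt N$, this proves (i). Statement (iii) follows from (16) and $H_j\succeq I/b_{\max}$. ∎

**Proof of Corollary 2.1.** For $k\ge k_\epsilon$ we have $1+d/k\le2$, so the right-hand side of (10) is at most $\epsilon$. Since $\delta=2q\epsilon^2$, both $k_\epsilon$ and $\log_2(1+\Delta/\delta)$ are $O(1+d+\Delta/(\sqrt N\epsilon^2))$. Now apply Theorem 2.1(ii) and the bound of $7N$ calls per epoch. ∎

**Proof of Theorem 2.2.** Let $\Gamma$ and $\Gamma^+$ be the values before and after the $j$-th output epoch. After that epoch, $f(x)\le f(z_j)$. Hence
$$
\Gamma^+\le\tfrac12(4900\chi\theta_j+q)r_j^2,\qquad\Gamma-\Gamma^+\ge\tfrac32qr_j^2.
$$
Using $\log(1+3t)\ge t$ on $[0,1]$, we obtain
$$
\log\frac\Gamma{\Gamma^+}\ge\frac1{1+4900\chi\theta_j/q}.
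$$
For $k\ge d$, (17) gives $\sum_{j\le k}\theta_j\le4k$. So at least $k/2$ of these indices have $\theta_j\le8$. Sum the last inequality over them, and use the fact that $\Gamma$ never increases. ∎

**Proof of Corollary 2.2.** Apply Corollary 2.1 with tolerance $\epsilon_1:=\epsilon/(32\sqrt{\chi\rho})$. Choose $z$ uniformly among the first $k_{\epsilon_1}$ outputs. With probability at least $3/4$, we have $\|\nabla f(z)\|_{A^{-1}}\le4\epsilon_1$. Assume that this holds.

Let $\phi:=f+\rho\|\cdot-z\|^2$. This function is $\rho$-strongly convex, and we denote its minimizer by $w^*$. By (12),
$$
\phi(w)-\phi(w^*)\le\tfrac\chi2\|\nabla\phi(w)\|_{A^{-1}}^2\quad\text{for all }w.
$$
In particular, $\phi(z)-\phi(w^*)\le8\chi\epsilon_1^2=\epsilon^2/(128\rho)$.

The components $f_i+\rho\|\cdot-z\|^2$ satisfy Assumption 1 with $(3\rho,U)$. Their matrix $A'=6\rho I+U$ satisfies $A\preceq A'\preceq3A$, and neither $d$ nor $\operatorname{tr}(UA^{-1})$ increases. So Theorem 2.2 applies to $\phi$ with constant $3\chi$.

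Run Algorithm 1 on $\phi$ from $z$, with $b_{\max}=\infty$ and $\delta=\epsilon^2/\rho$. After $O(d+(1+\chi/\sqrt N)\log(\|A\|/\rho))$ expected epochs, the iterate $w$ satisfies $\phi(w)-\phi(w^*)\le\epsilon^2/(12\|A\|)$. The gradient of $\phi$ is $\frac32\|A\|$-Lipschitz, so $\|\nabla\phi(w)\|\le\epsilon/2$.

Since $\phi(w)\le\phi(z)$, strong convexity places both $w$ and $z$ within $\epsilon/(8\rho)$ of $w^*$. Therefore
$$
\|\nabla f(w)\|\le\|\nabla\phi(w)\|+2\rho\|w-z\|\le\epsilon.
$$
This inequality can be checked at the start of each epoch. Each run exceeds eight times the bound on its expected cost with probability at most $1/8$. A union bound completes the proof. ∎

**Proof of Theorem 3.1.** It suffices to treat $\rho=2$ and $\epsilon=1/4$. The general case follows on replacing each $f_i(x)$ by $16\epsilon^2f_i\big(\sqrt{\rho/2}\,x/(4\epsilon)\big)$ and $U$ by $\rho U/2$.

*Construction.* Set
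$$
b:=\sqrt{\ell+1},\qquad\tau:=\frac1{16b\ell},\qquad M:=400Nb^4\ell^4.
$$
Let $h$ be the even convex function with $h(0)=0$ and
$$
h'(t)=M\min\{\max\{t-2\tau,0\},1\}\qquad(t\ge0).
$$
It vanishes on $[-2\tau,2\tau]$, and
$$
h'(t)\ge\frac M{8b\ell}\qquad\text{for }t\ge\frac1{4b\ell}.\tag{18}
$$
Let $c:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

Draw a uniformly random orthonormal family $w_0,\dots,w_\ell$ in $\mathbb R^n$. Independently, draw independent uniform indices $i_1,\dots,i_\ell\in\{1,\dots,N\}$. With $a_j:=w_{j-1}-w_j$, define
$$
f_i(x):=\tfrac12\|x\|^2-b\,w_0^\top x+c(\|x\|/R)\,G_i(x),\qquad G_i(x):=N\sum_{j:\,i_j=i}h(a_j^\top x).
$$
Let $\Pi$ be the orthogonal projector onto the span of the $a_j$, and let $U:=4NM\,\Pi$. Since $\sum_ja_ja_j^\top\preceq4\Pi$, we have $0\preceq\nabla^2G_i\preceq U$ almost everywhere.

Each $G_i$ vanishes at $0$ and is Lipschitz with a constant depending only on $N$ and $\ell$. Hence there is a constant $K$, independent of $R$ and $n$, with two properties. The gradient of $c(\|x\|/R)G_i(x)$ has norm at most $K$. Its Hessian differs from $c(\|x\|/R)\nabla^2G_i$ by at most $K/R$ in norm.

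For large $R$, it follows that $\nabla f_i$ is Lipschitz and $0\preceq\nabla^2f_i\preceq2I+U$ almost everywhere. So Assumption 1 holds with
$$
A=4I+U,\qquad d=\ell\log(1+NM)=O(\ell\log(N\ell)).
$$
For $\|x\|\ge R$ we have $\|\nabla f(x)\|\ge R-b-K$. Enlarging $R$, we may assume that $f(x)\ge0$ and $\|\nabla f(x)\|_{A^{-1}}>1/4$ for all such $x$.

*The initial gap.* For $\|x\|\le R$,
$$
f(x)=\tfrac12\|x\|^2-b\,w_0^\top x+\sum_jh(a_j^\top x).
$$
Let $u:=b^{-1}\sum_jw_j$, which is a unit vector with $\Pi u=0$. Let $t:=\max_j|a_j^\top x|$. The mean of the numbers $w_j^\top x$ is $u^\top x/b$, and each of them is within $\ell t$ of that mean. Thus
$$
b\,w_0^\top x\le u^\top x+b\ell t,\qquad\|\Pi x\|\le b\ell t.
$$
By (18), the function $h(t)-b\ell t$ increases for $t\ge1/(4b\ell)$, so it is at least $-1/4$. Therefore $f(x)\ge-\frac12-\frac14$. Since $f(0)=0$, we get $\Delta\le3/4=12\epsilon^2$.

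*Large gradients.* We claim that
$$
|w_\ell^\top x|<\tau\quad\Longrightarrow\quad\|\nabla f(x)\|_{A^{-1}}>1/4.\tag{19}
$$
Suppose that this fails at $x$. Then $\|x\|<R$. Since $\|u\|_A=2$, we have $|u^\top x-1|=|u^\top\nabla f(x)|\le1/2$. The mean of the $w_j^\top x$ is then at least $1/(2b)$, which forces $t\ge1/(4b\ell)$. In particular, $\Pi x\ne0$.

By (18) and $t\ge\|\Pi x\|/(b\ell)$,
$$
(\Pi x)^\top\nabla f(x)\ge t\,h'(t)-b\|\Pi x\|\ge(50Nb^2\ell^2-b)\|\Pi x\|.
$$
On the other hand,
$$
(\Pi x)^\top\nabla f(x)\le\tfrac14\|\Pi x\|_A\le\sqrt{NM}\,\|\Pi x\|=20Nb^2\ell^2\|\Pi x\|.
$$
These two bounds are incompatible, which proves (19).

*A simulated oracle.* Keep a counter $P$, initially $0$. On a call $(i,x)$, first increase $P$ by one if $P<\ell$ and $i=i_{P+1}$. Then answer with the sum in $G_i$ restricted to $j\le P$.

Call a query or output point $x$ *regular* if $\|x\|\ge2R$, or if $|w_j^\top x|<\tau$ for all $j>P$. Here $P$ is the counter at the time $x$ is chosen. At a regular query, the terms with $j\ge P+2$ vanish together with their gradients. The term $j=P+1$ is included whenever it belongs to $f_i$. So the simulated answer is the true answer.

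In the simulated run, condition on the seed, the history, the values taken by the counter, and $w_0,\dots,w_P$. Each $w_j$ with $j>P$ is then uniform on the unit sphere orthogonal to $w_0,\dots,w_P$. By Markov's inequality, the next point fails to be regular with probability at most
$$
\frac{4R^2\ell}{\tau^2(n-\ell)}.
$$
For large $n$, all queries and the output are therefore regular with probability at least $3/4$.

When the counter reaches $j-1$, the index $i_j$ is uniform and independent of the past. The simulated answers do not depend on $i_j$ until that index is called. So the counter moves from $j-1$ to $j$ within $N/8$ calls with probability at most $1/8$. To reach $\ell$ within $N\ell/16$ calls, at least $\ell/2$ of these moves must be that fast. By Markov's inequality, this has probability at most $1/4$.

With probability at least $1/2$, then, the true and simulated runs coincide, the final counter is below $\ell$, and the output is regular. On this event, (19) and the choice of $R$ give $\|\nabla f(\hat x)\|_{A^{-1}}>1/4$. Averaging over the random instance yields a fixed instance with the stated property. ∎
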